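# The limits of directional regularity: How fast can a rough surface be smoothed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kassi and Wang (2024) accelerate the smoothing of a random surface by turning the axes towards its smoothest direction. We ask how fast any method can be on any surface that satisfies their assumption. Let the directional regularities be $H_1<H_2$, with remainder exponents $\beta_1,\beta_2$ in the expansions of the mean squared increments. Put $s=\min_i H_i\{1+(4H_i+1)/(2\beta_i)\}$ and $Q=1/H_1+1/H_2$. For every such Gaussian surface, observed with noise at $M$ uniform random points, the mean integrated squared error is at least of order $M^{-2s/(2s+1)}$, even if the law is known. On common designs that do not cluster at the corners of the domain, it is at least of order $M^{-\gamma}$, where $\gamma=\min\{1,2s(2+Q)/(4+4s+Q)\}$. For $\beta_i\le2-2H_i$, we construct surfaces that attain the first bound, and surfaces with tailored designs whose exponents approach the second as $\beta_2\to0$. For small remainder exponents, the latter surfaces are recovered at the parametric rate $1/M$, although they are rough everywhere and have infinite rank.

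**Résumé**

Nous minorons l'erreur de lissage de toute surface gaussienne de régularité directionnelle donnée, pour un plan uniforme et pour les plans communs qui ne s'accumulent pas aux coins du domaine. Lorsque $\beta_i\le2-2H_i$, la première borne est atteinte, et l'exposant de la seconde est approché quand $\beta_2\to0$.

## 1 Introduction

### 1.1 Motivation

Rates of convergence in functional data analysis are commonly expressed through a local regularity exponent, which can be learned from replicates (Golovkine et al., 2022; Kassi et al., 2023). On a surface, one direction may be smoother than all the others (Davies and Hall, 1999). Kassi and Wang (2024) estimate this direction and propose to rotate the axes before smoothing. With regularities $H_1<H_2$ and $M$ points per surface, the target is the squared error rate $M^{-2/(2+Q)}$ of anisotropic regression, where $Q=1/H_1+1/H_2$ (Hoffmann and Lepski, 2002).

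That rate guards against the worst surface. Replicates, however, reveal the whole covariance and not only an angle. It is therefore natural to ask how much more could be gained, and whether roughness imposes any limit at all.

An example shows that the gain can be large. With independent standard normal $\xi_k,\xi_k'$, let

$$
Z(x)=\sum_{k\ge1}k^{-2}\{\xi_k\cos(k^3x)+\xi_k'\sin(k^3x)\}. \tag{1}
$$

By Proposition 2 below, its mean squared increment at lag $\Delta$ is $L\Delta+O(\Delta^{7/4})$. To first order, it looks like Brownian motion. Yet its covariance eigenvalues on $[0,2\pi]$ are $\pi k^{-4}$, which is the decay of *integrated* Brownian motion. We show that this is the fastest decay allowed by the remainder $O(\Delta^{7/4})$. In general, the limit is set jointly by the regularity and the remainder exponent.

A second effect appears for common designs. A surface can have the same directional regularities and constants at every point, and still contain tiny patches from which its global features can be read. Sampling those patches improves the rate by a further power of $M$, sometimes to $1/M$. We bound this gain too, and here the anisotropy enters through $Q$.

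Classical lower bounds for eigenvalues and reconstruction errors concern particular covariances (Bronski, 2003), or use spectral densities or conditions on derivatives of the covariance (Ritter et al., 1995; Ritter, 2000). The assumption of Kassi and Wang provides none of these. The closest earlier work is geometric. Kahane (1981) and Talagrand (1992) built curves of finite rank whose squared increments equal $\Delta^{2H}$ up to a small *fixed* relative error; see also Assouad (1983) and Gottlieb and Krauthgamer (2015). Exact equality is impossible in finite rank (Le Donne et al., 2018). Our constructions borrow from this literature the idea of reusing dimensions at distant locations. Here the relative error must vanish with $\Delta$, and the object of study is the statistical risk. We know of no earlier determination of the best rates under this assumption.

## 2 Methodology

### 2.1 Data Setting

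Let $\mathcal T=[0,1]^2$. Independent copies $X^{(j)}$ of a centred process $X$ are observed on a common design $D=(\mathbf t_1,\dots,\mathbf t_M)\in\mathcal T^M$:

$$
Y^{(j)}_m=X^{(j)}(\mathbf t_m)+\epsilon^{(j)}_m,\qquad 1\le j\le N,\quad 1\le m\le M. \tag{2}
$$

The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the surfaces, and $\sigma>0$ is fixed. For one surface, set

$$
\mathcal R(D)=\inf_{\widehat X}\ \mathbb E\int_{\mathcal T}\{\widehat X(\mathbf t)-X(\mathbf t)\}^2\,d\mathbf t .
$$

The infimum is over all estimators, which may use the law of $X$. A lower bound on $\mathcal R(D)$ therefore holds for any number of replicates. We write $\mathcal R^{\rm unif}_M$ for the expectation of $\mathcal R(D)$ when the points are independent and uniform.

For deterministic designs we impose one condition, with $K$ fixed:

**(C)** For every $r>0$, at most $K(1+Mr^2)$ design points lie within distance $r$ of the corners of $\mathcal T$.

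Regular grids satisfy (C). So do all designs that keep a fixed distance from the corners, however uneven they are. Positive constants $c,C$ may depend on the law of $X$, on $\sigma$ and on $K$, but not on $M$, $N$ or the rank $p$ used below.

### 2.2 Problem formulation

For a unit vector $\mathbf u$, let $\theta_{\mathbf u}(\mathbf t,\Delta)=\mathbb E\{X(\mathbf t+\Delta\mathbf u/2)-X(\mathbf t-\Delta\mathbf u/2)\}^2$. The following is a uniform version of the assumption of Kassi and Wang, with one remainder exponent for each axis.

**Definition 1.** *Let $0<H_1<H_2<1$ and $\beta_1,\beta_2>0$. The class $\mathcal D=\mathcal D(H_1,H_2,\beta_1,\beta_2)$ consists of the centred processes with bounded variance, defined on a bounded convex open neighbourhood of $\mathcal T$, for which there is an orthonormal basis $(\mathbf u_1,\mathbf u_2)$ such that*

$$
|\theta_{\mathbf u_i}(\mathbf t,\Delta)-L_i(\mathbf t)\Delta^{2H_i}|\le C\Delta^{2H_i+\beta_i},\qquad i=1,2, \tag{3}
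$$

*whenever the left side is defined. Here $c\le L_i\le C$ and $|L_i(\mathbf t)-L_i(\mathbf t')|\le C|\mathbf t-\mathbf t'|^{\beta_i}$.*

For $\beta_i\le1$, the last condition follows from the continuous differentiability assumed by Kassi and Wang. In our examples, $L_i$ is constant.

Let $(x,y)$ be the coordinates in the basis $(\mathbf u_1,\mathbf u_2)$, with origin at the centre of $\mathcal T$. Then $\mathcal T$ contains the square $\{|x|,|y|\le1/3\}$. In the norm of $L^2(\mathbb P)$,

$$
\|X(x,y)-X(x',y')\|\le C(|x-x'|^{H_1}+|y-y'|^{H_2})\quad\text{on }\mathcal T. \tag{4}
$$

By the triangle inequality, an expansion of the form (3) also holds in every oblique direction, with regularity $H_1$ and remainder exponent $\min(\beta_1,H_2-H_1)$. Thus, when $\beta_1=\beta_2\le H_2-H_1$, a single remainder exponent serves all directions.

Our results involve the quantities

$$
s_i=H_i\Big(1+\frac{4H_i+1}{2\beta_i}\Big),\qquad s=\min(s_1,s_2),\qquad
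\gamma(s,Q)=\min\Big\{1,\frac{2s(2+Q)}{4+4s+Q}\Big\}. \tag{5}
$$

Since $sQ>1$, we have $2/(2+Q)<2s/(2s+1)<\gamma(s,Q)$. Also, $\gamma(s,Q)=1$ exactly when $s\ge1/2+2/Q$.

### 2.3 Risk equations

Regard $X$ as a map into its closed linear span in $L^2(\mathbb P)$. On that Hilbert space define

$$
\mathcal C=\int_{\mathcal T}X(\mathbf t)\otimes X(\mathbf t)\,d\mathbf t,\qquad A=\sigma^{-2}\sum_{m=1}^M X(\mathbf t_m)\otimes X(\mathbf t_m).
$$

The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal C$ are those of the covariance operator. Their tail is

$$
\tau(p)=\sum_{k>p}\lambda_k=\min_{\dim V\le p}\int_{\mathcal T}\operatorname{dist}(X(\mathbf t),V)^2\,d\mathbf t .
$$

The next facts are standard. The lower bound in (7) is due to Opper and Vivarelli (1999).

**Proposition 1.** *If $X\in\mathcal D$ is Gaussian, then for every $p\ge1$,*

$$
\mathcal R(D)=\operatorname{tr}\{(I+A)^{-1}\mathcal C\}, \tag{6}
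$$

$$
c\sum_{k\ge1}\min(\lambda_k,1/M)\le\mathcal R^{\rm unif}_M\le Cp/M+\tau(p). \tag{7}
$$

*Proof.* The conditional variance of $X(\mathbf t)$ is $\langle X(\mathbf t),(I+A)^{-1}X(\mathbf t)\rangle$, which gives (6). This expression is convex in $A$, and $\mathbb EA=M\sigma^{-2}\mathcal C$ under the uniform design. Jensen's inequality gives $\mathcal R_M^{\rm unif}\ge\sum_k\lambda_k/(1+M\lambda_k/\sigma^2)$. For the upper bound, estimate the coefficient of the $k$th eigenfunction $e_k$ by $M^{-1}\sum_mY_me_k(\mathbf t_m)$, for $k\le p$. Each estimate has mean squared error at most $(\sup\mathbb EX^2+\sigma^2)/M$. ∎

By (6), $\mathcal R(D)$ is continuous in $D$. We may therefore allow repeated design points, since they can be separated at arbitrarily small cost.

## 3 Theoretical Properties

The first result applies to each individual process. It is not a minimax bound.

**Theorem 1.** *Let $X\in\mathcal D$.*

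*(i) For all $p\ge1$, $\tau(p)\ge cp^{-2s}$.*

*(ii) If $X$ is Gaussian, then $\mathcal R_M^{\rm unif}\ge cM^{-2s/(2s+1)}$.*

*(iii) If $X$ is Gaussian, then $\mathcal R(D)\ge cM^{-\gamma(s,Q)}$ for every design satisfying (C).*

The constructions require $\beta_i\le2-2H_i$. This is the range in which (3) is unaffected by adding an independent smooth process.

**Theorem 2.** *Suppose $\beta_i\le2-2H_i$ for $i=1,2$. For any orthonormal basis, there is a process $X=\sum_\ell\varphi_\ell\xi_\ell$ in $\mathcal D$, with independent standard normal $\xi_\ell$ and $L_1=L_2=1$, such that*

$$
\sup_{\mathbf t\in\mathcal T}\sum_{\ell>p}\varphi_\ell(\mathbf t)^2\le Cp^{-2s}. \tag{8}
$$

*Consequently, $\tau(p)\asymp p^{-2s}$ and $\mathcal R_M^{\rm unif}\asymp M^{-2s/(2s+1)}$.*

**Theorem 3.** *Suppose $\beta_i\le2-2H_i$ for $i=1,2$, and let*

$$
Q'=\frac1{H_1}+\frac1{H_2+\beta_2/2}.
$$

*For any orthonormal basis, there are a Gaussian process in $\mathcal D$, with $L_1=L_2=1$, and designs $D_M$ at a fixed distance from the boundary, such that*

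$$
\mathcal R(D_M)\le CM^{-\gamma(s,Q')}.
$$

*If $s=1/2+2/Q'$, the bound has an extra factor $\log^2M$. For the same process, $\mathcal R_M^{\rm unif}\asymp M^{-2s/(2s+1)}$.*

In particular, $\mathcal R(D_M)\asymp1/M$ whenever $s>1/2+2/Q'$. This holds for all sufficiently small $\beta_1,\beta_2$.

**Corollary 1.** *Fix $H_1<H_2$ and $\beta_1\le2-2H_1$, and let $\beta_2>0$ be free. Consider all Gaussian processes in these classes and all sequences of designs satisfying (C). The supremum of the exponents $g$ for which $\mathcal R(D_M)=O(M^{-g})$ is possible equals $\gamma(s_1,Q)$. The rate $1/M$ is attainable if $s_1>1/2+2/Q$, and unattainable if $s_1<1/2+2/Q$.*

Indeed, $\gamma$ is nondecreasing in $s$, and as $\beta_2\to0$ we have $s\to s_1$ and $Q'\to Q$. For a *fixed* $\beta_2$, the exponents of Theorems 1(iii) and 3 differ when $s<1/2+2/Q'$. We do not close that gap.

Stationarity does not restore the usual link between regularity and eigenvalue decay.

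**Proposition 2.** *Let $H\in(0,1)$, $\beta>0$ and $1/2<2H+\beta\le2$. Put $a=1+(4H+1)/(2\beta)$. The stationary process*

$$
Z(x)=\sum_{k\ge1}k^{-1/2-aH}\{\xi_k\cos(k^ax)+\xi_k'\sin(k^ax)\}
$$

*satisfies $\mathbb E\{Z(x+\Delta)-Z(x)\}^2=L\Delta^{2H}+O(\Delta^{2H+\beta})$ as $\Delta\to0$, for some $L>0$.*

Thus, if $1/2<2H_i+\beta_i\le2$ for both $i$, a sum $Z_1(x)+Z_2(y)$ of two independent, suitably normalised series is a stationary example for Theorem 2. Example (1) is the case $H=1/2$, $\beta=3/4$.

The design and estimator of Theorem 3 use the law of $X$. By contrast, at the design points, the rate of Theorem 2 can be learned from replicates without estimating any regularity or angle. Suppose $\sigma$ is known. Let $\widehat P$ project onto the eigenvectors of $\widehat\Sigma=(NM)^{-1}\sum_jY^{(j)}Y^{(j)\top}$ whose eigenvalues exceed $3\sigma^2/M$.

**Proposition 3.** *Let $X$ be as in Theorem 2, and let $D$ be any design. For a new surface with values $\mathbf X\in\mathbb R^M$ on $D$ and observations $Y$,*

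$$
M^{-1}\mathbb E|\widehat PY-\mathbf X|^2\le C\big(M^{-2s/(2s+1)}+M/N\big).
$$

## 4 Numerical Properties

The table evaluates the exponent $g$ of the squared error rate $M^{-g}$, with $\beta_1=\beta_2=\beta$. No simulation is involved. The first row uses the regularities from the experiments of Kassi and Wang.

| $(H_1,H_2,\beta)$ | Isotropic rate | Change of basis | Best process, uniform design | Best process and design under (C) |
|---|---|---|---|---|
| $(0.5,0.8,0.3)$ | $1/3$ | $8/21$ | $6/7$ | $1$ |
| $(0.1,0.5,0.4)$ | $1/11$ | $1/7$ | $11/31$ | between $0.446$ and $0.451$ |

The isotropic and change-of-basis rates are guarantees for a whole class. The last two columns show how far below those guarantees the error of a particular surface can fall.

## Appendix: Proofs

### A.1 Proof of Theorem 1(i) and (ii)

The first lemma is a quantitative form of the principle that a small Hilbert–Schmidt perturbation cannot destroy rank, as used by Alon (2003).

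**Lemma 1.** *For $H\in(0,1)$ there is $c_0>0$ with the following property. Let $\Phi$ be a continuous map from $[0,1]$ to a Hilbert space, and suppose*

$$
\varepsilon:=\sup_{z,z'}\big|\|\Phi(z)-\Phi(z')\|^2-|z-z'|^{2H}\big|\le c_0p^{-1/2-2H}.
$$

*Then $\int_0^1\operatorname{dist}(\Phi(z),V)^2dz\ge c_0p^{-2H}$ whenever $\dim V\le p$.*

*Proof.* Fix a nonzero $\psi\in C_c^\infty(0,1)$ with integral zero. Let $E$ be the span of the functions $\psi(2p\,\cdot-k)$, $0\le k<2p$. Their supports are disjoint, so $\|f'\|_2\le Cp\|f\|_2$ for $f\in E$. Hence at least half of $\int|\hat f|^2$ comes from frequencies $|\omega|\le C'p$, and

$$
-\tfrac12\iint f(z)f(z')|z-z'|^{2H}dz\,dz'
=c_H\int|\hat f(\omega)|^2|\omega|^{-1-2H}d\omega\ge c_1p^{-1-2H}\|f\|_2^2 .
$$

Since $\dim E=2p$, there are orthonormal $f_1,\dots,f_p\in E$ with $\int f_k\Phi\perp V$. Each has integral zero, so

$$
\Big\|\int f_k\Phi\Big\|^2=-\tfrac12\iint f_k(z)f_k(z')\|\Phi(z)-\Phi(z')\|^2dz\,dz'.
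$$

The function $\sum_kf_k(z)f_k(z')$ has $L^2$ norm $\sqrt p$. The inequalities of Bessel and Cauchy–Schwarz now give

$$
\int_0^1\operatorname{dist}(\Phi,V)^2\ge\sum_{k\le p}\Big\|\int f_k\Phi\Big\|^2\ge c_1p^{-2H}-\tfrac12\varepsilon\sqrt p .
$$

Take $c_0=c_1/2$. ∎

Fix $|y|\le1/3$, and choose $\lfloor2/(3R)\rfloor$ intervals $[x_0,x_0+R]\subset[-1/3,1/3]$ with disjoint interiors. On each, Definition 1 shows that

$$
\Phi(z)=L_1(x_0,y)^{-1/2}R^{-H_1}X(x_0+Rz,y)
$$

has $\varepsilon\le CR^{\beta_1}$. Lemma 1 applies if $R=c_2p^{-(1/2+2H_1)/\beta_1}$ with $c_2$ small. Summing over the intervals and integrating over $y$, we obtain for every $V$ of dimension at most $p$

$$
\int_{\mathcal T}\operatorname{dist}(X,V)^2\ge cR^{2H_1}p^{-2H_1}\ge c'p^{-2s_1}.
$$

The same argument along $\mathbf u_2$ gives $c'p^{-2s_2}$. This proves (i).

For integers $d\ge0$, $p\ge1$ and real $z>0$,

$$
\sum_{k>d}\min(\lambda_k,z)\ge\min\{pz,\ \tau(d+p)\}, \tag{9}
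$$

as one sees by distinguishing whether $\lambda_{d+p}\ge z$. Use this in (7), with $d=0$, $z=1/M$ and $p\asymp M^{1/(2s+1)}$. This proves (ii). ∎

### A.2 Proof of Theorem 1(iii)

Since $\|A\|\le CM$, equation (6) gives $\mathcal R(D)\ge c/M$. It remains to obtain the other exponent in (5), and we may assume that $M$ is large. Set

$$
h=M^{-(1+2s)/(4+4s+Q)},\qquad p=\lceil Mh^2\rceil,\qquad\Lambda=M/(ph^Q).
$$

Then $h\to0$ and $Mh^2\ge1$. We first show that there is a subspace $W$, of codimension at most some integer $d\in[p,Cp]$, such that

$$
\langle w,Aw\rangle\le C\|w\|^2+C\Lambda\langle w,\mathcal Cw\rangle,\qquad w\in W. \tag{10}
$$

By (C), at most $Cp$ design points lie within $2h$ of a corner. Call the others *ordinary*. Tile the plane by boxes with sides $h^{1/H_1}$ and $h^{1/H_2}$, parallel to $\mathbf u_1$ and $\mathbf u_2$. For a tile $B$ containing $M_B\ge1$ ordinary points, let $B^*$ be the intersection of $\mathcal T$ with the concentric box three times as large.

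The box centred at an ordinary point, with half-sides $h^{1/H_1}$ and $h^{1/H_2}$, crosses at most one of the lines bounding $\mathcal T$. By central symmetry, at least half of it lies in $\mathcal T$. Hence $|B^*|\ge h^Q$.

Let $\bar X_B$ be the average of $X$ over $B^*$. For an ordinary point $\mathbf t_m\in B$, (4) shows that $r_m=X(\mathbf t_m)-\bar X_B$ has norm at most $Ch$. The operator $A_0=\sum r_m\otimes r_m$ therefore has trace at most $Cp$.

Define $W$ as the orthogonal complement of three families:

- the vectors $X(\mathbf t_m)$ at points that are not ordinary;
- the vectors $\bar X_B$ for tiles with $M_B>M/p$;
- the eigenvectors of $A_0$ with eigenvalue greater than $1$.

Each family has at most $Cp$ members. For $w\in W$, Jensen's inequality gives

$$
\sigma^2\langle w,Aw\rangle
\le2\langle w,A_0w\rangle+2\sum_{M_B\le M/p}M_B\langle w,\bar X_B\rangle^2
\le2\|w\|^2+2\Lambda\sum_B\int_{B^*}\langle w,X(\mathbf t)\rangle^2d\mathbf t .
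$$

Almost every point belongs to at most nine sets $B^*$, so (10) follows.

Intersect $W$ with the span of the first $k+d$ eigenvectors of $\mathcal C$. The intersection has dimension at least $k$, and on it

$$
\langle w,(I+A)w\rangle\le C(\lambda_{k+d}^{-1}+\Lambda)\langle w,\mathcal Cw\rangle .
$$

By the min–max principle, the $k$th eigenvalue of $(I+A)^{-1/2}\mathcal C(I+A)^{-1/2}$ is at least $c\min(\lambda_{k+d},1/\Lambda)$. Combining (6), (9) and part (i),

$$
\mathcal R(D)\ge c\min\{p/\Lambda,\ \tau(d+p)\}\ge c\min\{Mh^{4+Q},\ (Mh^2)^{-2s}\}.
$$

Both terms in the last minimum equal $M^{-2s(2+Q)/(4+4s+Q)}$. ∎

### A.3 Proof of Theorem 2

We begin with a localised decomposition of a power function.

**Lemma 2.** *For $H\in(0,1)$ there are an integer $r\ge1$ and smooth real functions $f_n$, $n\ge1$, supported in $[-r,r]$, such that $f_1\not\equiv0$, $\|f_n\|_\infty+\|f_n'\|_\infty=O(n^{-q})$ for every $q$, and*

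$$
|x-x'|^{2H}=\sum_{j,k\in\mathbb Z}\sum_{n\ge1}2^{-2jH}\{f_n(2^jx-k)-f_n(2^jx'-k)\}^2. \tag{11}
$$

*Proof.* For a nonzero $\psi\in C_c^\infty(\mathbb R)$, put $\Gamma(z)=\int\{\psi(b+z)-\psi(b)\}^2db$. This function is even and is $O(\min(z^2,1))$. By scaling, we can normalise $\psi$ so that

$$
\int_{\mathbb R}2^{2H\omega}\Gamma(2^{-\omega}z)\,d\omega=|z|^{2H}.
$$

Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_k\chi(\cdot-k)^2=1$, and set

$$
f(x;b,\omega)=\chi(b)\chi(\omega)\,2^{\omega(H-1/2)}\,\psi(2^{-\omega}(x-b)).
$$

Let $f_n(x)$ be the coefficients of $f(x;\cdot,\cdot)$ in the real trigonometric basis of $L^2((-1,1)^2)$, listed by increasing frequency. Swap two labels if needed to make $f_1\not\equiv0$. Smoothness and compact support of $f$ give the stated support and decay. By Parseval's identity and a change of variables, the terms of level $j$ in (11) add up to

$$
\int\chi(\omega+j)^2\,2^{2H\omega}\,\Gamma(2^{-\omega}(x-x'))\,d\omega .
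$$

Summing over $j$ proves (11). ∎

The next lemma uses the Gaussian measure argument of Gluskin (1989).

**Lemma 3.** *For each $p\ge1$ there are unit vectors $v_0,v_1,\ldots\in\mathbb R^{2p}$ such that, with $i=|k-k'|$,*

$$
\langle v_k,v_{k'}\rangle=0\quad(1\le i\le p),\qquad
|\langle v_k,v_{k'}\rangle|\le2e\sqrt{\log(ei/p)/p}\quad(i>p).
$$

*Proof.* Suppose $v_0,\dots,v_{k-1}$ are chosen. Let $G$ be standard Gaussian in a $p$-dimensional subspace orthogonal to the last $\min(k,p)$ of them. For $p<i\le k$, the event $|\langle G,v_{k-i}\rangle|\le2\sqrt{\log(ei/p)}$ fails with probability at most $(p/ei)^2$.

Šidák's inequality (1967) states that centred jointly Gaussian variables satisfy $\mathbb P(\bigcap_i\{|G_i|\le z_i\})\ge\prod_i\mathbb P(|G_i|\le z_i)$. All our events therefore hold together with probability at least

$$
\exp\Big\{-2\sum_{i>p}(p/ei)^2\Big\}\ge e^{-2p/e^2}>e^{-p/2}.
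$$

Chernoff's bound gives $\mathbb P(|G|\le\sqrt p/e)\le e^{-p/2}$. So some outcome satisfies all the events and has $|G|>\sqrt p/e$. Take $v_k=G/|G|$. ∎

**The curve.** Fix $H$ and $\beta\le2-2H$, and put $a=1+(4H+1)/(2\beta)$. Choose $j_0$ with $r2^{-j_0}\le1/20$. For $j\ge j_0$, let $p_j=\lceil4r2^{j/a}\rceil$.

Take mutually orthogonal spaces $E_{j,n}^+$ and $E_{j,n}^-$ of dimension $2p_j$, called *blocks*, for $j\ge j_0$ and $n\ge1$. Let $\mathcal H^\pm$ be their direct sums. For $\mu=(j,n,k)$, put

$$
g_\mu(x)=2^{-jH}f_n(2^jx-k).
$$

For $k\ge0$, let $v_\mu$ be the $k$th vector of Lemma 3 in $E_{j,n}^+$. For $k<0$, let it be the $(-k-1)$th vector in $E_{j,n}^-$. Define

$$
F(x)=\sum_\mu g_\mu(x)v_\mu .
$$

The series converges absolutely and is bounded. If $\pm x>1/20$, every nonzero term lies in $\mathcal H^\pm$.

Write $\Delta=|x-x'|$ and $d_\mu=g_\mu(x)-g_\mu(x')$. We claim that

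$$
\Big|\sum_\mu d_\mu^2-\Delta^{2H}\Big|\le C\Delta^2,\qquad
\sum_{\mu\ne\nu}|d_\mu d_\nu\langle v_\mu,v_\nu\rangle|\le C\Delta^{2H+\beta}. \tag{12}
$$

For each $(j,n)$, only a bounded number of $k$ contribute. The levels $j<j_0$ omitted from (11) thus add up to at most $C\sum_{j<j_0}2^{-2jH}(2^j\Delta)^2$. This gives the first bound.

In the second sum, only pairs with the same $(j,n)$ contribute, and they satisfy

$$
p_j<|k-k'|\le2^j\Delta+2r.
$$

Put $z_j=2^{j(1-1/a)}\Delta$. The displayed inequalities force $z_j\ge1$ and $|k-k'|/p_j\le z_j$. After summing over $n$, the contribution of level $j$ is at most

$$
C2^{-j(2H+1/(2a))}\sqrt{\log(ez_j)}=C\Delta^{2H+\beta}z_j^{-2H-\beta}\sqrt{\log(ez_j)},
$$

because $(2H+1/(2a))/(1-1/a)=2H+\beta$. The $z_j$ form an increasing geometric sequence, so summing over $z_j\ge1$ proves (12). In particular, for bounded $\Delta$,

$$
\|F(x)-F(x')\|^2=\Delta^{2H}+O(\Delta^{2H+\beta}).
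$$

**The surface.** Build $F_1$ and $F_2$ from $(H_1,\beta_1)$ and $(H_2,\beta_2)$, in orthogonal spaces $\mathcal H_1$ and $\mathcal H_2$. Give a block $E_{j,n}^\pm$ of $\mathcal H_i$ the weight $2^{-jH_i}n^{-2s_i}$. Its dimension is at most $C2^{jH_i/s_i}$. For $\varepsilon\le1$, the blocks of weight at least $\varepsilon$ therefore have total dimension at most

$$
C\sum_{i=1,2}\sum_n(\varepsilon^{-1}n^{-2s_i})^{1/s_i}\le C\varepsilon^{-1/s}.
$$

List orthonormal bases of the blocks, in order of decreasing weight, as $w_1,w_2,\dots$.

Suppose that the component of a vector $z$ in each block has norm at most $C/n$ times the weight of that block. Summing a geometric series in $j$, and then $\sum n^{-2}$, shows that the blocks of weight below $\varepsilon$ carry squared norm at most $C\varepsilon^2$. Consequently,

$$
\sum_{\ell>p}\langle z,w_\ell\rangle^2\le Cp^{-2s}. \tag{13}
$$

By the decay of the $f_n$, this applies uniformly to $z=F_1(x)+F_2(y)$. Set $\varphi_\ell(x,y)=\langle F_1(x)+F_2(y),w_\ell\rangle$ and $X=\sum_\ell\varphi_\ell\xi_\ell$. Then (12) gives (3), and (13) gives (8). The remaining assertions follow from (7) and Theorem 1. ∎

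### A.4 Proof of Theorem 3

We modify the preceding surface so that each coefficient $\xi_\ell$ can be read from four points in a small box. Put

$$
H_2'=H_2+\beta_2/2\le1,\qquad \kappa=\frac{1+2s}{2+Q'}.
$$

Since $sQ'>1$, we have $\kappa Q'>1$. Below, $\mathcal H^\pm=\mathcal H_1^\pm\oplus\mathcal H_2^\pm$, while $r,f_n,g_\mu,v_\mu$ refer to $F_1$.

**Step 1: the boxes.** For $i\ge0$, let

$$
J_i=J+\lceil\kappa i/H_1\rceil,\qquad h_i=2^{-J_iH_1},\qquad b_i=h_i^{1/H_2'},
$$

where $J\ge j_0$ is a large constant. Thus $h_i\asymp2^{-\kappa i}$.

To each $\ell\in[2^i,2^{i+1})$ we assign a triple $\mu_\ell=(J_i,1,k_\ell)$ and a box

$$
B_\ell=2^{-J_i}[k_\ell-r,k_\ell+r]\times[y_\ell,y_\ell+b_i].
$$

The boxes must have disjoint interiors. If $w_\ell\in\mathcal H^-$, the box must lie in the zone $[1/6,1/3]^2$. If $w_\ell\in\mathcal H^+$, it must lie in the zone $[-1/3,-1/6]^2$.

To achieve this, arrange the boxes of group $i$ in rows of height $b_i$, with $k_\ell\in2r\mathbb Z$. A row holds at least $c2^{J_i}$ boxes. The total height needed in either zone is at most

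$$
\sum_ib_i(1+C2^{i-J_i})=\sum_ib_i+C\sum_i2^ih_i^{Q'} .
$$

Both series converge, and they tend to zero as $J\to\infty$. So the boxes fit when $J$ is large.

**Step 2: the process.** Fix $\eta\in C_c^\infty(0,1)$ taking both values $\pm\pi/2$, and let $\eta_\ell(y)=\eta((y-y_\ell)/b_i)$. Define

$$
c_\ell(x,y)=g_{\mu_\ell}(x)\big[\{\cos\eta_\ell(y)-1\}v_{\mu_\ell}+\sin\eta_\ell(y)\,w_\ell\big],
$$

$$
F^*(x,y)=F_1(x)+F_2(y)+\sum_\ell c_\ell(x,y).
$$

Each $c_\ell$ vanishes outside the interior of $B_\ell$. Inside that box, it rotates the vector $v_{\mu_\ell}$ towards $w_\ell$. Put $\varphi_\ell^*=\langle F^*,w_\ell\rangle$ and $X=\sum_\ell\varphi_\ell^*\xi_\ell$.

**Step 3: membership of $\mathcal D$.** Since $F^*$ is bounded, it suffices to check (3) for $\Delta\le1/20$.

First consider $(x,y)$ and $(x',y)$. If every $c_\ell$ vanishes at both points, (12) applies directly. Otherwise, suppose by symmetry that one point lies in the positive zone. Then $x,x'>1/20$, so every $v_\mu$ that contributes lies in $\mathcal H_1^+$.

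The increment of $F^*$ is $\sum d_\mu\tilde v_\mu$. Here $\tilde v_\mu=v_\mu$, except that some vectors $v_{\mu_\ell}$ are replaced by $\cos\eta_\ell(y)\,v_{\mu_\ell}+\sin\eta_\ell(y)\,w_\ell$. The $w_\ell$ involved are distinct basis vectors of $\mathcal H^-$. The contributing $\tilde v_\mu$ are therefore unit vectors, and

$$
|\langle\tilde v_\mu,\tilde v_\nu\rangle|\le|\langle v_\mu,v_\nu\rangle|,\qquad\mu\ne\nu.
$$

So (12) again gives (3) along $\mathbf u_1$.

Next consider $(x,y)$ and $(x,y')$. At most two terms $c_\ell$ contribute, and both belong to the same zone. The increment of each has norm at most

$$
Ch_i\min(1,\Delta/b_i)\le C\Delta^{H_2'}.
$$

In the positive zone, these increments lie in $\mathcal H_1\oplus\mathcal H_2^-$, whereas $F_2(y)-F_2(y')\in\mathcal H_2^+$. The negative zone is symmetric. By orthogonality, the squared increment changes by $O(\Delta^{2H_2'})=O(\Delta^{2H_2+\beta_2})$. Hence $X\in\mathcal D$.

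**Step 4: the tail.** At any point, at most one of the terms $g_{\mu_\ell}(\cos\eta_\ell-1)v_{\mu_\ell}$ is nonzero. It lies in a block $E^\pm_{J_i,1}$ and has norm at most $C2^{-J_iH_1}$. Thus (13) still applies to the sum of these terms and $F_1+F_2$.

The remaining contribution to $\varphi^*_\ell$ is $g_{\mu_\ell}\sin\eta_\ell$. Its squared $L^2$ norm is at most $Ch_i^{2+Q'}\le C\ell^{-1-2s}$. Therefore

$$
\sum_{\ell>p}\|\varphi_\ell^*\|_2^2\le Cp^{-2s}. \tag{14}
$$

Together with (7) and Theorem 1, this proves the assertion about $\mathcal R_M^{\rm unif}$.

**Step 5: the design.** Let $x^*$ maximise $|g_{\mu_\ell}|$, let $x^\circ$ be an endpoint of the horizontal side of $B_\ell$, and choose $y^\pm$ with $\eta_\ell(y^\pm)=\pm\pi/2$. A rectangular increment cancels $F_1(x)+F_2(y)$, and the other terms $c_{\ell'}$ vanish on $B_\ell$. Hence

$$
X(x^*,y^+)-X(x^*,y^-)-X(x^\circ,y^+)+X(x^\circ,y^-)=2g_{\mu_\ell}(x^*)\,\xi_\ell ,
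$$

with $|g_{\mu_\ell}(x^*)|=\|f_1\|_\infty h_i$. Observing each of the four points $n_i$ times gives an estimate $\hat\xi_\ell$. Its error is centred and has variance at most $C2^{2\kappa i}/n_i$. These errors are independent of each other and of $X$.

Choose an integer $I$ with $2^I\asymp M^{1/(1+2\kappa)}$, and for $0\le i\le I$ set

$$
n_i=\Big\lceil\frac{M\,2^{(\kappa-1/2-s)i}}{8S}\Big\rceil,\qquad S=\sum_{i=0}^I2^{(\kappa+1/2-s)i}.
$$

The number of observations is $4\sum_{i\le I}2^in_i\le M/2+2^{I+3}$, which is at most $M$ for large $M$. Place any remaining points in the two zones. By (14), the estimator $\sum_{\ell<2^{I+1}}\hat\xi_\ell\varphi_\ell^*$ has risk at most

$$
C\sum_{i\le I}\frac{2^{2(\kappa-s)i}}{n_i}+C2^{-2sI}\le C\Big(\frac{S^2}{M}+M^{-2s/(1+2\kappa)}\Big).
$$

If $s>\kappa+1/2$, then $S$ is bounded and the risk is $O(1/M)$. If $s=\kappa+1/2$, then $S\asymp\log M$. If $s<\kappa+1/2$, the two terms have the same order. Finally,

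$$
\frac{2s}{1+2\kappa}=\frac{2s(2+Q')}{4+4s+Q'},
$$

and $s=\kappa+1/2$ is equivalent to $s=1/2+2/Q'$. ∎

### A.5 Proof of Proposition 2

The argument is the Poisson summation analysis familiar for Riemann-type series; compare Chamizo and Ubis (2014). The mean squared increment equals $2\sum_{k\ge1}U(k)$, where

$$
U(x)=x^{-1-2aH}\{1-\cos(\Delta x^a)\}.
$$

A change of variables gives $2\int_0^\infty U=L\Delta^{2H}$ with $L>0$.

Take $\chi\in C_c^\infty(1/2,2)$ with $\sum_{j\in\mathbb Z}\chi(x/2^j)=1$ for $x>0$. For $n=2^j$, let $e_n$ be the sum of $\chi(x/n)U(x)$ over the positive integers minus its integral. We must bound $\sum_n e_n$. The terms with $n<1$ contribute $O(\Delta^2)$. For $n\ge1$, put $T=\Delta n^{a-1}$.

Suppose $T\le T_0:=2^{1-a}/a$. Write

$$
U(x)=\int_0^\Delta(\Delta-z)\,x^{2a-1-2aH}\cos(zx^a)\,dz .
$$

Poisson summation expresses $e_n$ through integrals with phases $\pm zx^a-2\pi mx$, $m\ne0$. On $[n/2,2n]$, their derivatives have modulus at least $2\pi|m|-1$. Rescaling by $n$ and integrating by parts repeatedly gives $e_n=O(\Delta^2/n)$. These terms also contribute $O(\Delta^2)$.

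Suppose $T>T_0$. The phase $\Delta x^a$ has second derivative of order $T/n$ on $[n/2,2n]$. Van der Corput's test states that a phase with second derivative of order $\lambda$ has exponential sum $O(n\lambda^{1/2}+\lambda^{-1/2})$, and exponential integral $O(\lambda^{-1/2})$, over intervals of length $O(n)$ (Graham and Kolesnik, 1991). Both are $O(\sqrt{nT})$ here. For the non-oscillating part of $U$, the sum and integral differ by $O(n^{-1-2aH})$. Partial summation thus gives

$$
|e_n|\le Cn^{-1/2-2aH}T^{1/2}=C\Delta^{2H+\beta}T^{1/2-2H-\beta}.
$$

Since $2H+\beta>1/2$, the sum over dyadic $n$ with $T>T_0$ is $O(\Delta^{2H+\beta})$. Since $2H+\beta\le2$, this also absorbs the terms $O(\Delta^2)$. ∎

### A.6 Proof of Proposition 3

This is a standard penalised projection argument. Let $\nu=\sigma^2/M$ and $\Sigma=\mathbb E\widehat\Sigma$. A fixed orthogonal projector $P$ has risk

$$
\rho(P)=M^{-1}\mathbb E|\mathbf X|^2-\operatorname{tr}(P\Sigma)+2\nu\operatorname{tr}P .
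$$

With $\zeta=\|\widehat\Sigma-\Sigma\|_{\rm HS}^2/(4\nu)$, every projector satisfies

$$
|\operatorname{tr}\{P(\widehat\Sigma-\Sigma)\}|\le\nu\operatorname{tr}P+\zeta.
$$

The projector $\widehat P$ maximises $\operatorname{tr}(P\widehat\Sigma)-3\nu\operatorname{tr}P$. Applying the last inequality twice gives

$$
\rho(\widehat P)\le\rho(P)+2\nu\operatorname{tr}P+2\zeta .
$$

Fourth moments are bounded, so $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le C/N$ and $\mathbb E\zeta\le CM/N$. Let $P$ project onto the span of the vectors $(\varphi_\ell(\mathbf t_m))_{m\le M}$, $\ell\le p$. By (8), $\rho(P)\le Cp^{-2s}+\nu p$. Take $p\asymp M^{1/(2s+1)}$. ∎
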